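# Heavy-Tailed Rewards Can Restore the Curse of Horizon: Offline Policy Optimization under a Moment Bound on the Logged Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization in episodic Markov decision processes (MDPs) when the only condition on the rewards is a known bound on their $(1+\alpha)$-th moment under the behavior policy, with $\alpha\in(0,1]$. For finite realizable model classes and a known behavior policy, we determine the worst-case minimax regret under single-policy coverage, up to logarithms and powers of the horizon $H$. It is governed by the smaller of a star number of the class and a power of the trajectory likelihood ratio. In particular, $2^{H/\alpha}/\mathrm{poly}(H)$ episodes can be necessary with three latent states, two actions, uniform logging and concentrability 4, and this exponent is exact. With bounded rewards, the same structural assumptions give polynomial sample complexity. For linear MDPs with known features the exponential cost disappears. Without any norm bounds, a median-of-means value iteration attains the optimal exponent in the sample size, provided it may hand control back to the behavior policy. Without access to that policy, no finite regret bound is possible.

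## 1 INTRODUCTION

Offline reinforcement learning (RL) has two basic tasks: off-policy evaluation (OPE) and offline policy optimization (OPO). Much of its theory rests on the fact that the data need only cover the *state-action occupancy* of a good policy. The likelihood ratio of whole trajectories, which grows exponentially with the horizon, plays no role. Marginalized importance sampling achieves this for OPE (Liu et al., 2018), and pessimism achieves it for OPO (Xie et al., 2021; Uehara and Sun, 2022).

This theory assumes bounded rewards. Zhu et al. (2024) weakened the assumption to a finite $(1+\alpha)$-th moment of the *logged* rewards. As they note, this allows two sources of heavy tails: noise around the mean reward, and a mean reward that is very large at rarely visited states. Using the median-of-means (MM) method, they obtained the rate $n^{-\alpha/(1+\alpha)}$ for OPE. For OPO they proposed a lower quantile of MM estimates, intended to handle heavy tails and partial coverage together, but gave no regret bound. This leaves a basic question:

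> If only the logged rewards have a bounded moment, can one learn to compete with every policy that the data cover?

The difficulty is that rare mistakes are no longer cheap. With bounded rewards, leaving the covered region with probability $1/n$ costs $O(1/n)$. Now suppose that with probability $1/n$ the system enters a hazardous regime that looks ordinary. A randomized behavior policy soon leaves this regime by chance. A learned policy that keeps repeating the usually best action stays in it, and reaches states that the behavior policy visits $2^{H}$ times less often. The moment condition permits exponentially large losses there. The learner therefore has to recognize almost every state that *could* be hazardous, which can take far more data than being accurate on average.

### 1.1 Contribution

We make three contributions. All concern episodic MDPs with finite, arbitrarily large state and action spaces, and assume that $\alpha$ and the moment bound $\sigma$ are known.

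First, we find the minimax rate for a finite realizable model class and a known behavior policy. Let $C$ and $W$ bound the comparator's occupancy ratio and trajectory ratio, and let $\mathfrak s$ be the star number of the behavior policy's costs-to-go in the class. Up to logarithms and powers of $H$, the regret is at most
$$
C\sigma\,(\Gamma/n)^{\frac{\alpha}{1+\alpha}},\qquad \Gamma=\min\{1+\mathfrak s,\ (W/C)^{1/\alpha}\}. \tag{1}
$$
For $n\gtrsim C\mathfrak s$, this cannot be improved in the worst case over classes with these parameters (Theorems 1 and 2).

Second, we show that the curse of horizon returns. Some classes of block MDPs with three latent states and polynomial log-cardinality need $2^{H/\alpha}/\mathrm{poly}(H)$ episodes (Corollary 1). If the mean rewards in the class are nonnegative, or bounded by $\sigma$, then (1) holds with $\Gamma=1$. The two sources of heavy tails are thus exponentially different for OPO.

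Third, for linear MDPs with known features, we give a model-free algorithm based on convex programming. Its regret is polynomial in the dimension and horizon, and optimal in $C$ and $n$ up to logarithms (Theorem 3). It needs no bound on features, parameters or values. It does need the option of handing control to the behavior policy at deployment.

## 2 RELATED WORKS

**Offline Policy Optimization.** With bounded rewards, pessimism gives polynomial guarantees under single-policy coverage for linear MDPs (Jin et al., 2021), Bellman-complete classes (Xie et al., 2021) and realizable model classes (Uehara and Sun, 2022). Wang et al. (2024) obtain variance-dependent bounds for model classes, with returns normalized to $[0,1]$. Our first algorithm uses the max-min template of Uehara and Sun. The new ingredient in its analysis is a policy that is good in all plausible models although their rewards are unbounded. The hardness results of Foster et al. (2022) and Liu et al. (2026) exploit weak value-function assumptions. Ours holds when the whole model is realizable.

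**Robust RL.** Work on heavy-tailed bandits and online RL usually bounds a moment conditionally on every state-action pair (Bubeck et al., 2013; Zhuang and Sui, 2021; Huang et al., 2023). Mean rewards are then bounded, and the effect studied here does not occur. The closest work is Zhu et al. (2024). We adopt their moment condition, in an episodic setting, and their idea of taking a median over folds inside each Bellman backup. Cassel and Rosenberg (2026) analyze quantiles of means for online tabular RL.

**Safe Improvement.** Falling back on the behavior policy where data are scarce is the idea of baseline bootstrapping (Laroche et al., 2019), developed for bounded rewards. Taylor (2016) controls unknown costs by bounding a density ratio to a base policy. Kwa et al. (2024) show that a KL constraint does not control heavy-tailed reward errors. These works do not give the sample complexity considered here.

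**Star Numbers.** The star number comes from active learning, where it bounds the disagreement coefficient (Hanneke and Yang, 2015). Our definition is a scale-free variant of the real-valued one of Foster et al. (2021), and Lemma 3 is a bound of that type.

## 3 PRELIMINARIES

**Markov decision process.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, the horizon is $H$, and the initial distribution $\mathbb G$ is known. Write $X_h=(S_h,A_h)$. Given the past, the reward $R_h$ and the next state have laws depending only on $X_h$. The mean reward is $r_h(X_h)$ and the transition kernel is $P_h(\cdot\mid X_h)$.

A policy may be randomized and history dependent. Its value is $J(\pi)=\mathbb E^\pi\sum_hR_h$, and $d_h^\pi$ is the law of $X_h$. A Markov policy has value functions $V_h^\pi$, with $V_{H+1}^\pi=0$. We write $\nu(f)$ for the integral of $f$ against $\nu$, and
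$$p=1+\alpha,\qquad q=(1+\alpha)/\alpha .$$

**Problem Formulation.** The dataset $\mathcal D$ consists of $n$ independent trajectories of a Markov behavior policy $\pi^b$. Its occupancies are $\mu_h$, its value functions are $V_h^b$, and its expectation is $\mathbb E^b$. The learner outputs $\widehat\pi$, whose regret against a comparator $\pi$ is $J(\pi)-J(\widehat\pi)$. A policy *hands over* at step $h$ if it lets $\pi^b$ choose $A_h$ and all later actions.

**Failure of pessimism without the behavior policy.** Take $H=1$, two actions, and two states, one of which has probability $1/(2n)$. In instance $i\in\{0,1\}$, the behavior policy plays $i$ at the rare state and $0$ at the other. All rewards vanish, except that action $1-i$ at the rare state pays $-\Lambda$.

The logged rewards are identically zero, and $\pi^b$ is optimal. With probability at least $1/2$ the rare state is unseen, and the two instances give the same data. So any learner that neither knows $\pi^b$ nor can hand over has regret at least $\Lambda/(4n)$, with probability at least $1/4$, in one of the instances. Since $\Lambda$ is arbitrary, some access to $\pi^b$ is necessary.

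**Median-of-means method.** The estimator $\operatorname{MM}(Z)$ is the median of the averages over $K$ disjoint blocks, each containing $m$ independent copies of $Z$. If $\mathbb E|Z|^p\le\sigma^p$ and $p\in(1,2]$, then
$$
\mathbb P\big(|\operatorname{MM}(Z)-\mathbb EZ|>16\sigma m^{-1/q}\big)\le e^{-K/8}. \tag{2}
$$
This is standard (Bubeck et al., 2013). Appendix A1.1 derives the constants.

## 4 MM WITH HANDOVER FOR OFFLINE RL

### 4.1 General Model Classes

A model $M=(P_M,r_M)$ specifies transitions and mean rewards. It leaves the reward noise unrestricted. A subscript $M$ denotes a quantity computed in that model. Algorithm 1 tests transitions by likelihood and mean rewards by MM.

> **Algorithm 1** (model-based pessimism with MM)
>
> **Input:** $\mathcal D$, a finite class $\mathcal M$, $\pi^b$, $\alpha$, $\sigma$, $\delta$.
>
> 1. Set $K=\lceil8\log(3H|\mathcal M|^2/\delta)\rceil$ and $m=\lfloor n/K\rfloor$.
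> 2. Let $\mathcal V$ contain the models $M$ that pass both of the following tests.
>    - The log-likelihood of the observed transitions is within $K/8$ of its maximum over $\mathcal M$.
>    - For all $h$ and all $u=\operatorname{sign}(r_{M',h}-r_{M'',h})$ with $M',M''\in\mathcal M$,
> $$|\mu_{M,h}(u\,r_{M,h})-\operatorname{MM}(u(X_h)R_h)|\le16\sigma m^{-1/q}.$$
>
> **Output:** $\widehat\pi\in\arg\max_\pi\min_{M\in\mathcal V}J_M(\pi)$, over all policies depending on the state-action history.

The usual analysis shows that a covered comparator has a good value in every model of $\mathcal V$. Under our assumption this can be false. The maximization therefore includes policies that hand over.

### 4.2 Linear MDPs

Let $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$ be known features, and let $E_h$ be the space of functions linear in $\phi_h$. Let $K$ be the smallest odd integer at least $50\log(H/\delta)$. Set
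$$
m=\Big\lfloor\frac n{HK}\Big\rfloor,\qquad\tau=H\sigma m^{1/p},\qquad B_h=(H-h+1)\tau,\qquad B=H\tau .
$$

The algorithm runs backward in time. At step $h$ it already has a handover set $\mathcal O_{h+1}\subseteq\mathcal S$ and a function $\widehat V_{h+1}$ that is bounded by $B_{h+1}$ and vanishes on $\mathcal O_{h+1}$. It needs a lower bound on
$$
f_h=g_h+P_h\widehat V_{h+1},\qquad g_h=r_h+P_h(\mathbf 1_{\mathcal O_{h+1}}V^b_{h+1}). \tag{3}
$$
We describe the bound computed from one fold of $m$ trajectories. Their step-$h$ pairs are $x_i$, with features $\phi_i$ and next states $s_i'$.

**The heavy-tailed part.** The response $Z=R_h+\mathbf 1\{S_{h+1}\in\mathcal O_{h+1}\}\sum_{t>h}R_t$ has conditional mean $g_h$. Ignoring points with $\phi_i=0$, choose positive weights, depending only on the features, such that
$$
\Phi=\sum_i\phi_i\phi_i^\top/\lambda_i,\qquad\sum_i\lambda_i\le2d,\qquad\phi_i^\top\Phi^+\phi_i\le2\lambda_i^2. \tag{4}
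$$
The $\ell_1$ Lewis weights satisfy $\phi_i^\top\Phi^+\phi_i=\lambda_i^2$ and sum to at most $d$. Any overestimate within a factor of two satisfies (4), and one can be computed in polynomial time (Cohen and Peng, 2015). Define
$$
\widehat g=\phi_h^\top\Phi^+\sum_i\phi_iZ_i/\lambda_i,\qquad
\mathcal C_0=\Big\{g\in E_h:\sum_i|g(x_i)-\widehat g(x_i)|\le160\sqrt d\,\tau\Big\}.
$$

**The bounded part.** We cut $\widehat V_{h+1}$ into dyadic layers, so that the error adapts to its local size. Let $I=\lceil\log_2m\rceil+1$, $t_0=0$ and $t_j=B2^{j-I}$ for $1\le j\le I$. For each of the $2I$ indices $l=(j,\pm)$, put
$$
\beta_l=\pm(t_j-t_{j-1}),\qquad y_l=\min\Big\{1,\frac{(\pm\widehat V_{h+1}-t_{j-1})_+}{t_j-t_{j-1}}\Big\}.
$$
Then $\widehat V_{h+1}=\sum_l\beta_ly_l$. On the set of $g\in E_h$ with all $g(x_i)\in[0,1]$, define the concave function
$$
\mathcal L_l(g)=\sum_i\Big[\big(y_l(s_i')+\tfrac1m\big)\log\big(g(x_i)+\tfrac1m\big)-g(x_i)\Big].
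$$
Let $\mathcal C_l$ be the subset on which $\mathcal L_l$ is within $\zeta=2+4\log(40I(5m^2)^d)$ of its maximum.

The fold returns the following bound, which may equal $-\infty$:
$$
\ell(x)=\inf_{g\in\mathcal C_0}g(x)+\sum_l\inf_{g\in\mathcal C_l}\beta_lg(x). \tag{5}
$$

> **Algorithm 2** (MM value iteration with handover)
>
> **Input:** $\mathcal D$, the features, $\alpha$, $\sigma$, $\delta$.
>
> 1. Form $HK$ disjoint folds of $m$ trajectories, $K$ for each step. Set $\widehat V_{H+1}=0$ and $\mathcal O_{H+1}=\emptyset$.
> 2. For $h=H,\dots,1$:
>    - Let $\ell_h$ be the pointwise median of (5) over the folds of step $h$, and set $\widehat Q_h=\min\{\ell_h,B_h\}$.
>    - Set $\mathcal O_h=\{s:\max_a\widehat Q_h(s,a)<-B_h\}$.
>    - Set $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$ outside $\mathcal O_h$, and $\widehat V_h=0$ on it.
>
> **Output:** the policy that is greedy for $\widehat Q_h$ until the first step with $S_h\in\mathcal O_h$, and then hands over.

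Evaluating $\widehat Q_h$ at one pair takes $O(K\log 2m)$ convex programs of size polynomial in $d$ and $m$. Training takes at most $n|\mathcal A|$ such evaluations. The action probabilities of $\pi^b$ are never used.

## 5 THEORY

Unless stated otherwise, $\alpha\in(0,1]$ and $\delta\in(0,1)$.

**Assumption 1** (Heavy-tailed rewards). $\mathbb E^b|R_h|^{1+\alpha}\le\sigma^{1+\alpha}$ for every $h$.

**Assumption 2** (Single-policy coverage). The comparator $\pi$ is Markov, and $d_h^\pi\le C\mu_h$ for every $h$.

**Assumption 3** (Realizability). The policy $\pi^b$ is known, and $(P,r)$ belongs to a known finite class $\mathcal M$.

Assumption 1 is the moment condition of Zhu et al. (2024), imposed at each step. By Jensen's inequality, the true model has $\mu_h(|r_h|^p)\le\sigma^p$. We delete from $\mathcal M$ in advance every model that violates $\mu_{M,h}(|r_{M,h}|^p)\le\sigma^p$.

Two further quantities enter the rate. The first is any $W\in[C,\infty]$ such that $\prod_{t\le h}\pi_t(a_t|s_t)\le W\prod_{t\le h}\pi_t^b(a_t|s_t)$ for all $h$ and all state-action sequences. The choice $W=\infty$ is always allowed. The second depends on the class.

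**Definition 1** (Star number). The star number of a family of nonnegative functions is the largest $N$ for which there are points $x_1,\dots,x_N$ and members $f_1,\dots,f_N$ with
$$\sum_{j\ne i}f_i(x_j)^2<f_i(x_i)^2\quad\text{for all }i.$$
For $c(r)=|r|$ or $c(r)=(-r)_+$, define the behavior cost-to-go
$$G_{M,h}(x)=\mathbb E_M^b\Big[\sum_{t\ge h}c(r_{M,t}(X_t))\,\Big|\,X_h=x\Big],$$
where the process is started at $x$ at step $h$. Let $\mathfrak s$ be the maximum over $h$ of the star number of $\{G_{M,h}:M\in\mathcal M\}$, using whichever $c$ gives the smaller value.

**Proposition 1.** We always have $\mathfrak s\le\min\{|\mathcal M|,|\mathcal S||\mathcal A|\}$. If all mean rewards in $\mathcal M$ are nonnegative, then $\mathfrak s=0$. If all models satisfy Assumption 4 below with the same features, then $\mathfrak s<2d$.

We begin with the upper bound.

**Theorem 1.** Suppose Assumptions 1 and 3 hold and $n\ge K$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for every comparator obeying Assumption 2,
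$$
J(\pi)-J(\widehat\pi)\le110\,H^4C\sigma\left(\frac{2K\,\Gamma}{n}\right)^{\frac\alpha{1+\alpha}},\qquad\Gamma=\min\{1+\mathfrak s,(W/C)^{1/\alpha}\}.
$$
If $|r_{M,h}|\le\sigma$ for all $M$ and $h$, the bound holds with $\Gamma=1$.

The algorithm does not need $C$, $W$ or $\mathfrak s$. The two terms in $\Gamma$ correspond to two ways of being safe. A policy can hand over wherever some plausible model predicts a large cost, and $\mathfrak s$ controls how often this happens. Alternatively it can accept the risk, and $W$ controls the damage. The next theorem shows that in the worst case nothing does substantially better.

**Theorem 2.** Let $\alpha>0$ and $C\ge4$. Let $k\ge1$, $N\ge2$, $H\ge k+2$ and $n\ge CN$ be integers. There are a behavior policy and a class $\mathcal M$ of $N^{k+1}+1$ MDPs with two actions such that:

1. $\mathfrak s\le N+1$;
2. every member is a block MDP with at most three latent states per step, has deterministic rewards, and satisfies Assumption 1;
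3. every member has an optimal policy that satisfies Assumption 2 and admits $W=2^kC$.

Every learner, even one that knows $\pi^b$ and $\mathcal M$, has in some member, with probability at least $1/4$,
$$
\max_\pi J(\pi)-J(\widehat\pi)\ge\frac{C\sigma}{256k^2}\left(\frac{\min\{N,(W/C)^{1/\alpha}\}}n\right)^{\frac\alpha{1+\alpha}}.
$$

Here a block MDP is one whose states are partitioned into latent cells. Rewards and transitions depend on a state only through its cell, and each cell has a fixed emission distribution.

For $\alpha\le1$, Theorems 1 and 2 match in $n$, $\sigma$, $C$, $W$ and $\mathfrak s$, up to logarithms and powers of $H$. The same construction gives an exponential separation from the bounded case.

**Corollary 1** (Curse of horizon). Let $H\ge3$, with two actions and uniform $\pi^b$.

(a) There is a class of block MDPs with at most three latent states per step and $\log|\mathcal M|=O(H^2/\alpha)$, with the following properties. In every member, Assumption 1 holds, an optimal policy has $C=4$, and all policy values lie in $[-2\sigma,2\sigma]$. If $n\le2^{(H-2)/\alpha}/(4H)$, every learner has regret at least $\sigma/(16H)$, with probability at least $1/4$, in some member.

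(b) For any class, under Assumptions 1–3 and for $\varepsilon\le\sigma$, Algorithm 1 has regret at most $\varepsilon$ with probability $1-\delta$ once
$$n\ge 2^{H/\alpha}\cdot2K\,(110H^4C\sigma/\varepsilon)^{(1+\alpha)/\alpha}.$$

For fixed $\alpha$, the exponent $H/\alpha$ is therefore exact. With finite variance the factor is $2^H$, the size of a trajectory importance weight. With $\alpha<1$ it exceeds the number of action sequences.

We next turn to known features.

**Assumption 4** (Linear MDP). $r_h\in E_h$ and $P_hV\in E_h$ for every $h$ and every $V:\mathcal S\to\mathbb R$.

**Theorem 3.** Suppose Assumptions 1 and 4 hold, handover is available, and $n\ge HK$, with $K$ as in Section 4.2. There is an absolute constant $c_0$ such that, with probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for every comparator obeying Assumption 2,
$$
J(\pi)-J(\widehat\pi)\le c_0\,Cd^2H^4\sigma\log^2(2n)\left(\frac{H\log(2H/\delta)}n\right)^{\frac\alpha{1+\alpha}}.
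$$

No model class is needed, and tabular MDPs are included with $d=|\mathcal S||\mathcal A|$. Theorem 2 with $N=2$ and $k=1$ gives a tabular class with $d=6$. Hence the dependence on $C$ and $n$ is optimal up to logarithms.

Each MDP in Corollary 1(a) is also linear in six features, namely the indicators of latent state and action. Revealing those features makes the sample complexity polynomial in $H$ for fixed $\alpha$. The exponential cost thus comes from having to learn the representation.

## 6 CONCLUSIONS AND FUTURE WORKS

Under a moment bound on the logged rewards alone, single-policy coverage and a realizable class of small log-cardinality do not make OPO tractable. The extra worst-case cost is the smaller of a star number and a power of the trajectory ratio. For linear MDPs with known features, MM combined with handover gives polynomial guarantees.

We have not optimized the powers of $H$ and $d$. Our lower bound is a worst-case statement and does not characterize each individual class. Adaptation to unknown $\alpha$ and $\sigma$, and a model-free version of Theorem 1, remain open.

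# Supplementary Materials

## A1 THEORETICAL PROOF

### A1.1 Basic Inequalities

Write $\bar g$ for $g$ clipped to $[-\tau,\tau]$. If $\nu(|g|^p)\le\tau^p\eta$ and $p\in(1,2]$, then
$$
\nu(|g-\bar g|)\le\tau\eta,\qquad\nu(\bar g^2)\le\tau^2\eta. \tag{A1}
$$

For nonnegative measures, let $D(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. This distance does not increase when the same sub-Markov kernel is applied to both measures. Expanding $\nu'=(\sqrt\nu+(\sqrt{\nu'}-\sqrt\nu))^2$ shows that, for $|g|\le\tau$,
$$
|\nu'(g)-\nu(g)|\le2D\sqrt{\nu(g^2)}+\tau D^2,\qquad\nu'(g^2)\le2\nu(g^2)+2\tau^2D^2. \tag{A2}
$$
Hence, if $D^2(\nu,\nu')\le\eta$, $\nu(|g|^p)\le\tau^p\eta$ and $|u|\le1$, then
$$
|\nu(ug)-\nu'(u\bar g)|\le4\tau\eta,\qquad\nu'(\bar g^2)\le4\tau^2\eta. \tag{A3}
$$

For independent centered $\xi_i$ and fixed Euclidean vectors with $\|v_i\|\le1$, symmetrization and $p\le2$ give
$$
\mathbb E\Big\|\sum_iv_i\xi_i\Big\|\le2\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\le2\Big(\sum_i\mathbb E|\xi_i|^p\Big)^{1/p}. \tag{A4}
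$$
In particular, each block average in (2) has expected error at most $4\sigma m^{-1/q}$. Its error exceeds four times this with probability at most $1/4$. Hoeffding's inequality for the number of such blocks gives (2).

### A1.2 Proof of Proposition 1

In a star, $f_i(x_j)<f_i(x_i)$ for $j\ne i$. So the points are distinct, and so are the functions. This proves the first claim. For nonnegative mean rewards, the choice $c(r)=(-r)_+$ gives $G_{M,h}=0$.

For linear models take $c(r)=|r|$. Then $G_{M,h}=|r_{M,h}|+g$ for some nonnegative $g\in E_h$. Given a star, choose the sign in $f_i'=\pm r_{M_i,h}+g_i\in E_h$ so that $f_i'(x_i)=f_i(x_i)$. We have $|f_i'|\le f_i$ everywhere.

The matrix with entries $f_i'(x_j)/f_i'(x_i)$ has rank at most $d$, trace $N$, and squared Frobenius norm less than $2N$. The squared trace is at most the rank times the squared Frobenius norm. Hence $N^2<2dN$. ∎

### A1.3 Proof of Theorem 1

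Put $\eta=1/m\le2K/n$ and $\tau_0=\sigma m^{1/p}$. Then $\sigma^p=\tau_0^p\eta$ and $\tau_0\eta=\sigma\eta^{1/q}$. Let $\mathbb P_M^b$ be the law of $(X_1,\dots,X_H)$ under $M$ and $\pi^b$. Quantities without a subscript $M$ refer to the true model.

**Lemma 1.** With probability at least $1-\delta$, the true model lies in $\mathcal V$, and every $M\in\mathcal V$ satisfies the following for all $h$.

(a) $D^2(\mathbb P_M^b,\mathbb P^b)\le\eta$.

(b) $\mu_h(|\bar r_{M,h}-\bar r_h|)\le37\tau\eta$ at every clipping level $\tau\ge\tau_0$.

(c) $|\mathbb E_M^b[u\,r_{M,h}(X_h)]-\mathbb E^b[u\,r_h(X_h)]|\le42\tau_0\eta$ for every function $u$ of the trajectory with $|u|\le1$.

*Proof.* Let $L_M$ be the log-likelihood ratio of $M$ to the truth. Since $\mathbb Ee^{L_M}\le1$, we have $\mathbb P(L_M>K/8)\le e^{-K/8}$. If $M$ violates (a), then
$$\mathbb P(L_M\ge-K/8)\le e^{K/16}\,\mathbb Ee^{L_M/2}\le e^{K/16-n\eta/2}\le e^{-K/8}.$$
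Apply (2) to the at most $H|\mathcal M|^2$ variables $u(X_h)R_h$ used by the algorithm, and take a union bound over all these events. With probability $1-\delta$, the truth lies in $\mathcal V$, (a) holds throughout $\mathcal V$, and
$$|\mu_{M,h}(ur_{M,h})-\mu_h(ur_h)|\le32\tau_0\eta\qquad\text{for }M\in\mathcal V,\ u=\operatorname{sign}(r_{M,h}-r_h).$$

Clipping is monotone, so $|\bar r_{M,h}-\bar r_h|=u(\bar r_{M,h}-\bar r_h)$ for this $u$. Now (A3), the last display and (A1) give (b), with constant $4+32+1$.

For (c), clip at $\tau_0$ and apply (A3), (b) and (A1). The constant is $4+37+1$. ∎

We work on this event from now on.

**Lemma 2.** Fix sets $U_h\subseteq\mathcal S\times\mathcal A$, and let $\nu_{M,h}(x)=\mathbb P_M^\pi(X_h=x,\ X_t\notin U_t\text{ for all }t\le h)$. Then $\nu_h\le C\mu_h$, and $D(\nu_{M,h},\nu_h)\le2H\sqrt{C\eta}$ for $M\in\mathcal V$.

*Proof.* The first claim follows from $\nu_h\le d_h^\pi$. Passing through $\mu_{M,h}\otimes P_{M,h}$, the triangle inequality and Lemma 1(a) give $D(\mu_h\otimes P_{M,h},\mu_h\otimes P_h)\le2\sqrt\eta$. The square of this distance is linear in $\mu_h$. Therefore
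$$D(\nu_h\otimes P_{M,h},\nu_h\otimes P_h)\le2\sqrt{C\eta}.$$
Drawing the next action and deleting $U_{h+1}$ is the same sub-Markov kernel in both models. Hence
$$D(\nu_{M,h+1},\nu_{h+1})\le D(\nu_{M,h},\nu_h)+2\sqrt{C\eta}.$$
Finally, $\nu_{M,1}=\nu_1$. ∎

**Lemma 3.** Let $\mathcal F$ have star number at most $\mathfrak s$, and let $\mu$ be a probability measure. If $\mu(\min\{f,\tau\}^2)\le\tau^2\rho$ for every $f\in\mathcal F$, where $\rho>0$, then $\mu(\max_{f\in\mathcal F}f>\tau)\le4\mathfrak s\rho$.

*Proof.* Let $U$ be the set in question, and suppose $w=\mu(U)>0$. For each $x\in U$, fix $f_x\in\mathcal F$ with $f_x(x)>\tau$. Draw $N=\lfloor w/(2\rho)\rfloor+1$ independent points from $\mu(\cdot\mid U)$. For each $i$,
$$\mathbb E\sum_{j\ne i}\min\{f_{x_i}(x_j),\tau\}^2\le(N-1)\tau^2\rho/w\le\tau^2/2.$$
So the sum is less than $\tau^2$ with probability at least $1/2$. Some realization therefore has at least $N/2$ indices with this property. For these indices no term is truncated, so they form a star. Thus $\mathfrak s\ge N/2>w/(4\rho)$. ∎

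Since the truth lies in $\mathcal V$, every policy $\widetilde\pi$ in the maximization satisfies
$$
J(\widehat\pi)\ge\min_{M\in\mathcal V}J_M(\widetilde\pi). \tag{A5}
$$
We use two choices of $\widetilde\pi$.

**Step 1: the policy with handover.** Take $\tau=H\tau_0$ and
$$U_h=\{x:\max_{M\in\mathcal V}G_{M,h}(x)>\tau\}.$$
Jensen's and Minkowski's inequalities give $\mu_{M,h}(G_{M,h}^p)\le(H\sigma)^p=\tau^p\eta$. By (A3) and Lemma 3,
$$\mu_h(U_h)\le16\mathfrak s\eta.$$

Let $\widetilde\pi$ draw a proposed action from $\pi$ at each step. The first time the proposed pair lies in $U_h$, it discards the proposal and hands over.

Let $T$ be the first $t$ with $X_t\in U_t$. In the true model,
$$
J(\pi)-J(\widetilde\pi)=\sum_t\mathbb E^\pi\Big[\mathbf 1\{T=t\}\Big(\sum_{h\ge t}r_h(X_h)-V_t^b(S_t)\Big)\Big].
$$
By coverage, $\mathbb P^\pi(T=t)\le16C\mathfrak s\eta$, and the inner difference has $L_p(\mathbb P^\pi)$ norm at most $2H\sigma C^{1/p}$. Hölder's inequality and $q\ge2$ give
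$$
J(\pi)-J(\widetilde\pi)\le8H^2C\sigma(\mathfrak s\eta)^{1/q}. \tag{A6}
$$

**Step 2: its value in every plausible model.** Fix $M\in\mathcal V$. Let $\psi_h(s)$ be the probability that a proposal at $s$ falls in $U_h$, with $\psi_{H+1}=0$. Put
$$z_{M,h}=r_{M,h}+P_{M,h}(\psi_{h+1}V^b_{M,h+1}).$$
Assigning all rewards after a handover to the step just before it gives
$$
J_M(\widetilde\pi)=\mathbb G(\psi_1V_{M,1}^b)+\sum_h\nu_{M,h}(z_{M,h}). \tag{A7}
$$
By Lemma 1(c), summed over the steps, the first term is within $42\tau\eta$ of its true counterpart.

Fix $h$ and drop it from the notation. On the support of $\nu_M$ we have $z_M\ge-G_M\ge-\tau$. Therefore
$$\nu_M(z_M)\ge\nu_M(\bar z_M).$$
This is where handover is used. The inequality holds even if $\pi$ is not covered in $M$.

Both $\mu_M(|z_M|^p)$ and $\mu(|z|^p)$ are at most $\tau^p\eta$. Let $u=\operatorname{sign}(z_M-z)$. The quantity $\mu_M(uz_M)$ is a sum of at most $H$ terms of the form in Lemma 1(c). Their weights are $u(X_h)$ or $u(X_h)\psi_{h+1}(S_{h+1})$. Hence $\mu_M(uz_M)-\mu(uz)\le42\tau\eta$. By (A3) and (A1),
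$$\mu(|\bar z_M-\bar z|)\le47\tau\eta.$$
Coverage and (A1) then give $\nu(\bar z_M)\ge\nu(z)-48C\tau\eta$.

Next, (A3) gives $\nu(\bar z_M^2)\le4C\tau^2\eta$. So (A2) and Lemma 2 give
$$|\nu_M(\bar z_M)-\nu(\bar z_M)|\le12H^2C\tau\eta.$$
Substituting these bounds into (A7) yields
$$J_M(\widetilde\pi)\ge J(\widetilde\pi)-102H^3C\tau\eta=J(\widetilde\pi)-102H^4C\sigma\eta^{1/q}.$$
With (A5) and (A6), the regret is at most $110H^4C\sigma((1+\mathfrak s)\eta)^{1/q}$.

If all mean rewards are bounded by $\sigma$, then $G_{M,h}\le\tau$ and every $U_h$ is empty. The loss in (A6) is then zero, which proves the last assertion of the theorem.

**Step 3: the policy without handover.** Suppose $W<\infty$. Take $\widetilde\pi=\pi$, $U_h=\emptyset$ and $\tau=\tau_0(W/C)^{1/p}\ge\tau_0$.

In every model $d^\pi_{M,h}\le W\mu_{M,h}$. So $d_{M,h}^\pi(|r_{M,h}|^p)\le W\sigma^p=\tau^pC\eta$. By (A1), (A2) and Lemma 2,
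$$d_{M,h}^\pi(r_{M,h})\ge d_h^\pi(\bar r_{M,h})-(1+8H^2)C\tau\eta.$$
By coverage, Lemma 1(b) and (A1),
$$d_h^\pi(\bar r_{M,h})\ge d_h^\pi(r_h)-38C\tau\eta.$$
Summing over $h$ and using (A5), the regret is at most
$$47H^3C\tau\eta=47H^3C\sigma\big((W/C)^{1/\alpha}\eta\big)^{1/q}.$$
Taking the better of the two bounds completes the proof. ∎

### A1.4 Proofs of Theorem 2 and Corollary 1

The construction works for every $n\ge1$. Set
$$
w=\min\Big\{\frac2C,\frac N{8(k+1)n}\Big\},\qquad u=\frac{Cw}2,\qquad\rho=\frac{\sigma w^{-1/p}}k,\qquad\Lambda=\sigma\Big(\frac{2^kN}w\Big)^{1/p}.
$$

**The models.** The states are $0,1,\dots,N$, the initial state is $0$, and the actions are $0$ and $1$. The behavior policy plays $1$ with probability $2/C$ at step 1, and is uniform afterward.

At step 1, action $1$ leads with probability $u$ to a uniform state in $[N]=\{1,\dots,N\}$. Otherwise the next state is $0$. Thus $\pi^b$ enters $[N]$ with probability $w$. From step 2 on, state $0$ is absorbing. After step $k+2$, every state moves to $0$.

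In the null model $M_0$, at steps $2,\dots,k+1$, each state in $[N]$ moves to a uniform state in $[N]$ under either action. Action $1$ pays $\rho$ at these states and steps. All other rewards are zero.

For each $j=(j_2,\dots,j_{k+2})\in[N]^{k+1}$, the model $M_j$ makes $j_h$ hazardous at step $h$. It differs from $M_0$ as follows, where $2\le h\le k+1$:

- From $j_h$, action $1$ leads to $j_{h+1}$, and action $0$ leads to state $0$.
- From any other state in $[N]$, the next state is uniform on $[N]\setminus\{j_{h+1}\}$.
- At step 2, action $0$ at $j_2$ pays $k\rho$.
- At step $k+2$, state $j_{k+2}$ pays $-\Lambda$ under either action.

**Their properties.** The latent cells of $M_j$ are $\{0\}$, $\{j_h\}$ and $[N]\setminus\{j_h\}$. Those of $M_0$ are $\{0\}$ and $[N]$. The function $G_{M_j,h}$ depends on $j$ at most through $j_h$. So there are at most $N+1$ such functions at each step, and $\mathfrak s\le N+1$.

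Under $\pi^b$, a reward before step $k+2$ lies in $[0,k\rho]$ and is nonzero with probability at most $w$. The loss $\Lambda$ occurs with probability $2^{-k}w/N$. Hence Assumption 1 holds.

No trajectory earns more than $k\rho$, and $[N]$ is entered with probability at most $u$. Consider the policy that plays $1$ at steps $1,\dots,k+1$, except for playing $0$ at hazardous states, and is uniform afterward. It has value $uk\rho$, so it is optimal.

This policy visits each nonhazardous state of $[N]$, and the state $j_2$ at step 2, exactly $C/2$ times as often as $\pi^b$. It never visits a later hazard. From step 2 on, state $0$ has behavior probability at least $1/2$, and action probabilities cost at most another factor of 2. So Assumption 2 holds. Its trajectory ratio is at most $(C/2)2^k$.

**Indistinguishability.** A trajectory that avoids every $j_h$ has the same rewards in $M_j$ and $M_0$, and is at least as likely in $M_j$. The remaining trajectories have probability at most $w(k+1)/N$ in $M_0$. The two laws of $\mathcal D$ are therefore within total variation distance $nw(k+1)/N\le1/8$.

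**Regret.** Fix any policy, which may also observe its past rewards. Let $a(j)$ be the probability that it plays $1$ at all of steps $1,\dots,k+1$ when shown the states $0,j_2,\dots,j_{k+1}$ and the rewards $0,\rho,\rho,\dots$. Let $\bar a$ be the average of $a(j)$ over $j$.

In $M_0$, the policy earns $k\rho$ with probability $u\bar a$. Any other trajectory through $[N]$ earns at most $(k-1)\rho$. Its regret is thus at least $u\rho(1-\bar a)$.

In $M_j$, its positive rewards have expectation at most $uk\rho$, and it loses $\Lambda$ with probability $ua(j)/N$. Its regret is thus at least $u\Lambda a(j)/N$.

Apply this to the learner's output. There are two cases.

- If $\bar a\le7/8$ with probability at least $1/4$ under $M_0$, the regret in $M_0$ is at least $u\rho/8$ with that probability.
- Otherwise, with $M_0$-probability above $3/4$, at least three quarters of the indices $j$ have $a(j)\ge1/2$. Some fixed $j$ then has $a(j)\ge1/2$ with $M_0$-probability at least $9/16$. Under $M_j$ this probability is at least $7/16$, and on this event the regret is at least $u\Lambda/(2N)$.

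So in some model, with probability at least $1/4$, the regret is at least
$$
\min\Big\{\frac{u\rho}8,\frac{u\Lambda}{2N}\Big\}\ge\frac{C\sigma}{16k}\Big(w\min\Big\{1,\frac{2^{k/\alpha}}N\Big\}\Big)^{1/q}. \tag{A8}
$$
If $n\ge CN$, then $w=N/(8(k+1)n)$. Since $(8(k+1))^{1/q}\le16k$, Theorem 2 follows. ∎

For Corollary 1(a), take $C=4$, $k=H-2$ and $N=\lceil2^{k/\alpha}\rceil$. Then $\pi^b$ is uniform. The condition on $n$ gives $w=1/2$, so the class does not depend on $n$, and (A8) is at least $\sigma/(16k)$. Every policy value lies between $-u\Lambda/N\ge-2\sigma$ and $uk\rho\le2\sigma$.

Part (b) is Theorem 1 with $W=2^HC$. ∎

### A1.5 Proof of Theorem 3

The first lemma converts error on the sample into error at a new point. It is a sensitivity bound of the kind used in sparsification (Jambulapati et al., 2024).

**Lemma 4.** Let $E$ be a function space of dimension at most $d$. Fix $\theta>0$ and a function $a\ge0$. Put $\rho_x(t)=t^2/(a(x)+|t|)$, with $\rho_x(0)=0$. For independent $x_1,\dots,x_m\sim\mu$, define
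$$
w(x)=\min\Big\{\theta,\ \sup\Big\{\rho_x(\Delta(x)):\Delta\in E,\ \sum_{i\le m}\rho_{x_i}(\Delta(x_i))\le\theta\Big\}\Big\}.
$$
Then $\mathbb E\,\mu(w)\le2d\theta/m$.

*Proof.* Add an independent point $x_{m+1}\sim\mu$. Let
$$\mathcal K=\Big\{\Delta\in E:\sum_{i\le m+1}\rho_{x_i}(\Delta(x_i))\le2\theta\Big\},\qquad t_i=\max_{\Delta\in\mathcal K}|\Delta(x_i)|,\qquad\omega_i=\rho_{x_i}(t_i).$$
Any $\Delta$ allowed in the definition of $w(x_{m+1})$ can be scaled toward zero until its last term is at most $\theta$. It then lies in $\mathcal K$. Thus $w(x_{m+1})\le\omega_{m+1}$.

Discard the indices with $t_i=0$. Since $\rho_x(t)/t^2$ decreases in $|t|$, each $\Delta\in\mathcal K$ satisfies
$$\sum_i\omega_i\Delta(x_i)^2/t_i^2\le2\theta.$$
Let $\Pi$ be the orthogonal projector onto $\{(\sqrt{\omega_i}\,\Delta(x_i)/t_i)_i:\Delta\in E\}$. Every vector $v$ in its range has $v_i^2\le\Pi_{ii}\|v\|^2$. Choosing $\Delta\in\mathcal K$ that attains $t_i$ gives $\omega_i\le2\theta\Pi_{ii}$. Therefore $\sum_i\omega_i\le2d\theta$, and exchangeability finishes the proof. ∎

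The next lemma controls one backup. Its use of a logarithmic loss, to obtain errors that scale with the target, follows Foster and Krishnamurthy (2021). Put
$$\kappa=40d(16I\zeta+320\sqrt d)/m=O(d^2\log^2(2m)/m),\qquad v_h=P_h\widehat V_{h+1}^2+3B^2/m.$$

**Lemma 5.** With probability at least $1-\delta$, for every $h$ there is a function $w_h\ge0$ with $\mu_h(w_h)\le4\kappa$ such that, everywhere,
$$
\ell_h\le f_h,\qquad\min\{2B,f_h-\ell_h\}\le Bw_h+\sqrt{w_hv_h}. \tag{A9}
$$

*Proof.* Condition on the folds of later steps. This fixes $\widehat V_{h+1}$ and $\mathcal O_{h+1}$. By Assumption 4, $g_h$ and every $P_hy_l$ lie in $E_h$. Consider one fold of step $h$.

*The heavy-tailed part.* Given the $x_i$, the residuals $\xi_i=Z_i-g_h(x_i)$ are independent and centered. Unconditionally, $\mathbb E|\xi_i|^p\le(2H\sigma)^p$. Put
$$e=(\Phi^+)^{1/2}\sum_i\phi_i\xi_i/\lambda_i.$$
By (4), the coefficient vectors have norm at most $\sqrt2$. Applying (A4) conditionally, and then Jensen's inequality, gives $\mathbb E\|e\|\le4\sqrt2\,\tau$. Cauchy–Schwarz gives
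$$\sum_i|\widehat g(x_i)-g_h(x_i)|=\sum_i|\phi_i^\top(\Phi^+)^{1/2}e|\le\sqrt{2d}\,\|e\|.$$
So $g_h\in\mathcal C_0$ with probability at least $0.95$. In that case every $g\in\mathcal C_0$ satisfies
$$
\sum_i|g(x_i)-g_h(x_i)|\le320\sqrt d\,\tau. \tag{A10}
$$

*The layers.* Fix $l$ and a function $g$ in the domain of $\mathcal L_l$. Write
$$F_i=P_hy_l(x_i)+\tfrac1m,\qquad G_i=g(x_i)+\tfrac1m,\qquad Y_i=y_l(s_i')+\tfrac1m.$$
Given the $x_i$, each $Y_i$ lies in $[0,2]$ and has mean $F_i$. By convexity,
$$\mathbb E(G_i/F_i)^{Y_i/4}\le1+\tfrac12F_i\big(\sqrt{G_i/F_i}-1\big)\le\exp\big(\tfrac12(\sqrt{F_iG_i}-F_i)\big).$$
It follows that $\mathbb Ee^{\Psi(g)/4}\le1$, where
$$\Psi(g)=\mathcal L_l(g)-\mathcal L_l(P_hy_l)+\sum_i(\sqrt{G_i}-\sqrt{F_i})^2.$$

The function $\Psi$ is $4m^2$-Lipschitz in the sup norm of $(g(x_i))_i$. These vectors lie in the unit ball of a space of dimension at most $d$. They therefore have a $1/(2m^2)$-net of size at most $(5m^2)^d$. By a union bound, with probability at least $0.95$ we have $\Psi(g)\le\zeta$ for all $g$ and all $2I$ layers.

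On this event $P_hy_l\in\mathcal C_l$, and each $g\in\mathcal C_l$ has $\sum_i(\sqrt{G_i}-\sqrt{F_i})^2\le2\zeta$. Since $(\sqrt{G_i}+\sqrt{F_i})^2\le4(F_i+|G_i-F_i|)$,
$$
\sum_i\frac{(G_i-F_i)^2}{F_i+|G_i-F_i|}\le8\zeta. \tag{A11}
$$

*New points.* Apply Lemma 4 to (A10), with $a=0$ and $\theta=320\sqrt d\,\tau$, to obtain $w^{(0)}$. Apply it to (A11), with $a=P_hy_l+1/m$ and $\theta=8\zeta$, to obtain $w^{(l)}$. Put
$$w=w^{(0)}/\tau+\sum_lw^{(l)}.$$
By Markov's inequality, $\mu_h(w)\le\kappa$ with probability at least $0.95$.

Call the fold *good* if all three events hold. This has probability at least $0.85$. A good fold has $\ell\le f_h$. We claim that its $\ell$ and $w$ also satisfy the second inequality in (A9).

If one of the functions from Lemma 4 equals its cap $\theta$ at $x$, then $w(x)\ge2$, and the claim is immediate. Otherwise we use the fact that $t^2/(a+|t|)\le w$ implies $|t|\le w+\sqrt{aw}$. Together with Cauchy–Schwarz, this gives
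$$f_h-\ell\le Bw+\Big(w\sum_l\beta_l^2(P_hy_l+1/m)\Big)^{1/2}.$$
Wherever $y_l>0$, we have $|\beta_l|\le\max\{B/m,|\widehat V_{h+1}|\}$. Also $\sum_l|\beta_l|y_l=|\widehat V_{h+1}|\le B$. Hence
$$\sum_l\beta_l^2y_l\le\widehat V_{h+1}^2+B^2/m.$$
Since $\sum_l\beta_l^2\le2B^2$, the sum under the square root is at most $v_h$. This proves the claim.

*The median.* By Hoeffding's inequality, at least $3K/4$ folds are good with probability at least $1-e^{-K/50}\ge1-\delta/H$. In that case $\ell_h\le f_h$.

Let $w_h$ be $4/K$ times the sum of the functions $w$ of the good folds, so $\mu_h(w_h)\le4\kappa$. At each $x$, at least $K/4$ good folds have $\ell(x)\le\ell_h(x)$. One of them has $w(x)\le w_h(x)$, which gives (A9). A union bound over $h$ completes the proof. ∎

We now bound the regret on the event of Lemma 5.

**Step 1: pessimism.** Put $\widetilde V_h=\widehat V_h+\mathbf 1_{\mathcal O_h}V_h^b$, so that $f_h=r_h+P_h\widetilde V_{h+1}$.

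By backward induction, $\widetilde V_h(s)$ is at most the value of $\widehat\pi$ from $s$, given no earlier handover. On $\mathcal O_h$ the two are equal. Elsewhere the claim follows from $\widehat Q_h\le f_h$.

Define $e_h=f_h(X_h)-\widetilde V_h(S_h)$. Telescoping gives
$$
\mathbb E^\pi\Big[\sum_{t\ge h}e_t\,\Big|\,S_h\Big]=V_h^\pi(S_h)-\widetilde V_h(S_h). \tag{A12}
$$
Let $\Omega=\sum_h\mathbb E^\pi(e_h)_+$ and $\Omega'=\sum_h\mathbb E^\pi(-e_h)_+$. The regret is at most $\Omega-\Omega'$, so we may assume $\Omega'\le\Omega$. Then (A12) implies
$$
\mathbb E^\pi|V_h^\pi(S_h)-\widetilde V_h(S_h)|\le2\Omega\quad\text{for all }h. \tag{A13}
$$

**Step 2: one-step errors.** Let $[\cdot]$ denote clipping to $[-B_h,B_h]$. We have three pointwise bounds.

- Since $P_h\widehat V_{h+1}\le B_h-\tau$, we have $f_h-[f_h]\le(|g_h|-\tau)_+$.
- By (A9), $[f_h]-[\ell_h]\le Bw_h+\sqrt{w_hv_h}$.
- The function $\max_a[\ell_h](\cdot,a)$ equals $\widetilde V_h$ outside $\mathcal O_h$, and equals $-B_h$ on it. So $[\ell_h](s,a)-\widetilde V_h(s)\le(|V_h^b(s)|-\tau)_+$.

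Under $\mu_h$, both $g_h$ and $V_h^b$ have $p$-th moment at most $\tau^p/m$. Set $A=BC\kappa$, and note that $\kappa\ge1/m$. Add the three bounds and apply coverage, (A1) and Cauchy–Schwarz:
$$
\mathbb E^\pi(e_h)_+\le6A+\sqrt{4C\kappa\,\mathbb E^\pi v_h(X_h)}. \tag{A14}
$$

**Step 3: closing the inequality.** Pointwise,
$$|\widehat V_{h+1}|\le\min\{B,|V_{h+1}^\pi|\}+\min\{B,|V_{h+1}^\pi-\widetilde V_{h+1}|\}.$$
Coverage, Jensen's inequality and Minkowski's inequality give
$$\mathbb E^\pi|V_{h+1}^\pi(S_{h+1})|^p\le C(H\sigma)^p\le CB^p/m.$$
By (A1) and (A13),
$$\mathbb E^\pi v_h(X_h)\le2CB^2/m+4B\Omega+3B^2/m\le5CB^2\kappa+4B\Omega.$$
Substituting into (A14) and summing over $h$,
$$\Omega\le11HA+4H\sqrt{A\Omega}\le19H^2A+\Omega/2.$$
Since the spaces are finite, $\Omega<\infty$. The regret is therefore at most
$$\Omega\le38H^2BC\kappa=O\big(Cd^2H^4\sigma\log^2(2m)\,m^{-1/q}\big).$$
Finally, $m\ge n/(2HK)$ and $K=O(\log(2H/\delta))$, which gives Theorem 3. ∎
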